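# On-Off Power Control in UWB Networks: A Proof by Independent Switching

Claude

*Autonomous unpublished manuscript*

**Abstract—**Consider a multi-hop wireless network with fixed channel gains, positive background noise and a peak power limit on each link. Suppose that link rates are proportional to the signal-to-noise ratio, with interference counted as noise, as in the ultra-wide band (UWB) model of Radunović and Le Boudec. They proved that every feasible vector of flow rates is achieved by a schedule in which each link is either silent or at full power. Their proof maximizes weighted sums of rates one power at a time and then applies a separating hyperplane.

We give a direct proof. A link that used a fraction $\theta$ of its maximum power is switched fully on with probability $\theta$, independently of the other links. One application of Jensen's inequality shows that no link loses rate. The probabilities then serve as slot lengths in a deterministic schedule, which also has the same average powers as the original one.

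## I. INTRODUCTION

### A. Goals

We look for a short explanation of why intermediate power levels are unnecessary when rate is linear in the signal-to-noise ratio. This fact is the main theorem of Radunović and Le Boudec [7, Theorem 1]. It holds for every topology and every routing, and it reduces joint power control and scheduling to a choice among finitely many power vectors.

### B. Problem Formulation

We are given a schedule with arbitrary admissible powers, and we must find an on-off schedule that carries the same flows. It is natural to replace a fraction of the power by the same fraction of the time. The question is how the on-periods of different links should overlap.

Take two links without a common node, and set all gains, the noise, the rate constant and the power limits to 1. If both links send at half power, each has rate $\frac{1/2}{1+1/2}=\frac13$. If they send together at full power for half of the time, each has only $\frac12\cdot\frac12=\frac14$. If instead each of the four on-off patterns gets a quarter of the time, each link has $\frac14\cdot1+\frac14\cdot\frac12=\frac38$. In this last schedule the links switch independently.

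### C. Our Findings

*1) Independent Switching Never Loses Rate:* In the linear-rate model of [7], the last schedule of the example works for every network. The signal at a receiver is independent of the interference there, and the reciprocal of noise plus interference is convex. This gives the theorem in full, including its bound on the number of slots.

*2) Two Known Refinements Follow:* The construction preserves the average power of each link. Moreover, if all gains and power limits are positive, a schedule that uses an intermediate power for a positive time can be improved on every link. Results of both kinds are due to Radunović and Le Boudec [8]. Neither is needed for the theorem.

### D. Organization of This Paper

Section II reviews earlier work and Section III describes the model. The theorem and its entire proof are in Section IV-B. The refinements follow in Section IV-C, with one proof deferred to the Appendix. Section V shows why linearity matters, and Section VI concludes.

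## II. RELATED WORK

In [1], Bedekar et al. show for idealized data-only CDMA downlinks that an active base station should use its maximum power. In [4] and [5], full-power transmission is shown to be optimal for total throughput, with and without scheduling respectively.

In [7] this conclusion is extended to all feasible flow rates. The proof there, which builds on [4], [5], has four steps:

1. Choose a maximizer of an arbitrary weighted sum of rates.
2. For nonnegative weights, use convexity in each separate power to move the powers to their endpoints, one after another.
3. Reduce weights of mixed sign to nonnegative ones.
4. Separate a hypothetical missing point from the on-off region. This requires that region to be closed and convex.

We replace these four steps by the single inequality (4). The underlying observation, that a rate is linear in its own power and convex in the interfering powers, belongs to the earlier proofs. Both arguments rely on Carathéodory's theorem to count slots, and [7] already invokes it to set up the model.

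In [8], on-off power control is shown to remain optimal when average power is constrained or minimized. It is also shown to be the only rate-optimal strategy when the constraints are on peak power alone.

Our tools are classical. Turning fractions into independent random bits is the randomized rounding of Raghavan and Thompson [9], and as an access rule it is that of slotted ALOHA. Inequality (4) is an instance of the Edmundson–Madansky bound [6], in its form for functions convex in each variable. We do not use that bound, because the product form of the rate gives (4) at once, without induction over the variables.

For logarithmic rates, the region obtained by time sharing on-off vectors is studied in [3]. For general rate functions this region can be smaller than the full one; see also [2].

Our contribution is the direct proof, of which we know no earlier occurrence. The comparison above is with [7], whose proof is the simplest earlier one known to us. Our account of [1] and [8] rests on their abstracts, and that of [4] and [5] on their description in [7].

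## III. ASSUMPTIONS AND MODELING

### A. Notations

The network has $L$ links and $I$ flows. Inequalities between vectors are componentwise.

- $\mathbf p\in\mathbb R^L$ is a vector of transmission powers. Link $l$ is *active* if $p_l>0$.
- $P_l\ge0$ is the power limit of link $l$.
- $h_{kl}\ge0$ is the gain from the source of link $k$ to the destination of link $l$.
- $\eta>0$ is the background noise, and $K>0$ is the rate constant.
- $\mathbf f\in\mathbb R^I$ is the vector of flow rates.
- $R$ is the routing matrix: $R_{li}$ is 1 if flow $i$ crosses link $l$, and 0 otherwise.

### B. Physical Layer

The noise plus interference at the receiver of link $l$, and the rate of that link, are

$$z_l(\mathbf p)=\eta+\sum_{k\ne l}h_{kl}\,p_k,\qquad x_l(\mathbf p)=\frac{Kh_{ll}\,p_l}{z_l(\mathbf p)}.\tag{1}$$

### C. MAC Layer

A power vector is *admissible* if $0\le p_l\le P_l$ for all $l$, and each node is the source of at most one active link and the destination of at most one active link. One may also forbid a node to send and receive at once, as in [7, Section III-C]. In either case, any subset of a permitted set of active links is permitted.

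A *schedule* is a finite list of admissible vectors $\mathbf p^n$, one per slot, with frequencies $\alpha_n\ge0$ that sum to 1. Its average link rates are

$$\bar{\mathbf x}=\sum_n\alpha_n\,\mathbf x(\mathbf p^n).\tag{2}$$

### D. Routing and Mobility

Let $C_r$ be the routing overhead, $q$ the loss probability due to mobility, and $r_i$ the number of hops of flow $i$. A schedule *carries* $\mathbf f$ if there are rates $\mathbf g\ge0$, measured before overhead and losses, such that

$$f_i=g_i(1-C_r)(1-q)^{r_i-1}\quad\text{for all }i,\qquad R\,\mathbf g\le\bar{\mathbf x}.\tag{3}$$

In [7] the last constraint is printed as $\mathbf g\le R\bar{\mathbf x}$. Everything below also holds for that form, with any nonnegative $I\times L$ matrix $R$. The theorem needs only that the constraint stays true when $\bar{\mathbf x}$ increases.

## IV. MATHEMATICAL ANALYSIS

### A. Feasible Rates

**Definition 1:** An admissible vector is *extreme* if $p_l\in\{0,P_l\}$ for all $l$. A schedule is *extreme* if all of its power vectors are.

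**Definition 2:** $\mathcal F$ is the set of flow rate vectors carried by schedules with at most $L+1$ slots. $\mathcal F^E$ is the set of those carried by extreme schedules with at most $L+1$ slots.

These are the sets of [7]. The number $L+1$ comes from Carathéodory's theorem [10]: *a convex combination of finitely many points of $\mathbb R^d$ is a convex combination of at most $d+1$ of those points.*

### B. Optimal Power Allocation

**Theorem 1 (Radunović and Le Boudec [7]):** For every network, routing and choice of parameters in Section III, $\mathcal F=\mathcal F^E$.

*Proof:* Clearly $\mathcal F^E\subseteq\mathcal F$. Conversely, take a schedule that carries $\mathbf f$, and let $\mathbf p$ be the power vector of one of its slots. Let $Q_1,\dots,Q_L$ be independent, with

$$Q_l=\begin{cases}P_l&\text{with probability }p_l/P_l,\\0&\text{otherwise,}\end{cases}$$

where $0/0$ is read as 0. Links that are silent in $\mathbf p$ stay silent, so every possible value of $\mathbf Q$ is admissible and extreme.

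We have $\mathbb E[\mathbf Q]=\mathbf p$, hence $\mathbb E[z_l(\mathbf Q)]=z_l(\mathbf p)$. Since $z_l(\mathbf Q)$ does not involve $Q_l$, the two are independent. Jensen's inequality for $t\mapsto1/t$ therefore gives, for every link $l$,

$$\mathbb E[x_l(\mathbf Q)]=Kh_{ll}\,p_l\;\mathbb E\!\left[\frac1{z_l(\mathbf Q)}\right]\ \ge\ \frac{Kh_{ll}\,p_l}{z_l(\mathbf p)}=x_l(\mathbf p).\tag{4}$$

Divide the slot among the finitely many values of $\mathbf Q$, in proportion to their probabilities, and treat every slot in this way. The new schedule is extreme. By (4) no average link rate has decreased, so it carries $\mathbf f$. By Carathéodory's theorem, at most $L+1$ of its slots, with new frequencies, give the same average link rates. Thus $\mathbf f\in\mathcal F^E$. $\square$

In particular, any objective that depends only on the flow rates, such as the proportional fairness utility $\sum_i\log f_i$, has the same optimum over extreme schedules as over all schedules. The routing was never changed, so this remains true when routing is optimized too.

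The division of a slot, which we call its *splitting*, is explicit. With $\theta_l=p_l/P_l$, the set of links at full power is $S$ during the fraction

$$\prod_{l\in S}\theta_l\,\prod_{l\notin S}(1-\theta_l)\tag{5}$$

of the slot. These fractions do not depend on the gains, the noise or the routes.

### C. Average Power and Strict Improvement

We now derive versions of the two refinements of [8] from the same construction.

**Proposition 1:** For every schedule there is an extreme schedule with at most $2L+1$ slots in which each link has the same average power and at least the same average rate.

*Proof:* Split every slot. Average powers are unchanged because $\mathbb E[\mathbf Q]=\mathbf p$, and average rates do not decrease by (4). Apply Carathéodory's theorem to the pairs (rate vector, power vector) of the new slots, which lie in $\mathbb R^{2L}$. $\square$

**Proposition 2:** Assume that all $h_{kl}$ and all $P_l$ are positive. Suppose that a schedule has a slot of positive frequency in which $0<p_k<P_k$ for some link $k$. Then some extreme schedule with at most $L+1$ slots gives every link a strictly larger average rate.

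We prove this in the Appendix. If the original schedule carries $\mathbf f$, then by (3) the improved one carries $(1+\delta)\mathbf f$ for some $\delta>0$. So when gains and power limits are positive, a proportionally fair allocation with positive rates can be carried only by schedules whose slots of positive frequency are all extreme.

## V. COMPARISON TO NARROW-BAND NETWORKS

Linearity enters in the first equality of (4), where a link trades power for time without loss. With the narrow-band rate $\log(1+\mathrm{SNR})$ this step fails, and so does the theorem.

Take two links without a common node, each carrying one flow. Let $\eta=P_1=P_2=h_{12}=h_{21}=1$ and $h_{11}=h_{22}=6$. At the four extreme vectors, $5x_1+2x_2$ takes the values $0$, $\log 7^5$, $\log 7^2$ and $\log 4^7$. It is therefore at most $\log 7^5=\log 16807$ under any extreme schedule. At $\mathbf p=(1,\frac12)$ the rates are $\log5$ and $\log\frac52$, and the same sum equals $\log 19531.25$. No extreme schedule carries these rates.

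## VI. CONCLUSIONS

In the linear-rate model, independent on-off switching keeps the mean signal and the mean interference of every link, and by convexity the fluctuation of the interference cannot lower the mean rate. This proves the theorem of [7] and supplies an explicit on-off replacement for any given schedule. It does not identify the best on-off schedule. The findings of [7] on exclusion regions and routing, which are supported there numerically, are separate questions.

## APPENDIX

*Proof of Proposition 2:* Let $\mathbf p$ be the power vector of the slot in question, and let $A$ be its set of active links. Write $y_l(\mathbf p)$ for the left side of (4). By (5), $y_l$ is a polynomial in $\mathbf p$, so it is continuous.

For $l\in A\setminus\{k\}$, the variance of $z_l(\mathbf Q)$ is at least $h_{kl}^2\operatorname{Var}(Q_k)>0$. Since $1/t$ is strictly convex and $h_{ll}p_l>0$, inequality (4) is strict: $y_l(\mathbf p)>x_l(\mathbf p)$.

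For link $k$, (4) shows that $y_k(\mathbf p)\ge x_k(\mathbf p)>0$, and that $y_k$ is proportional to $p_k$ when the other powers are fixed. A sufficiently small increase of $p_k$ thus gives an admissible vector $\mathbf p'$ with $y_l(\mathbf p')>x_l(\mathbf p)$ for all $l\in A$. Choose $\varepsilon\in(0,1)$ so small that

$$(1-\varepsilon)\,y_l(\mathbf p')>x_l(\mathbf p)\qquad\text{for all }l\in A.$$

Use a fraction $1-\varepsilon$ of the slot for the splitting of $\mathbf p'$. In the remainder, let each link send alone at full power for a fraction $\varepsilon/L$ of the slot. Links in $A$ gain by the choice of $\varepsilon$. The other links gain because their rate in this slot was zero and is now positive.

Split all other slots, which lowers no rate, and reduce to at most $L+1$ slots by Carathéodory's theorem. $\square$

## REFERENCES

[1] A. Bedekar, S. Borst, K. Ramanan, P. Whiting, and E. Yeh. Downlink scheduling in CDMA data networks. In *Proceedings Globecom*, volume 5, pages 2653–2657, 1999.

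[2] P. Chaporkar and A. Proutiere. Optimal distributed scheduling in wireless networks under the SINR interference model. arXiv:1305.0384, 2013.

[3] M. A. Charafeddine, A. Sezgin, Z. Han, and A. Paulraj. Achievable and crystallized rate regions of the interference channel with interference as noise. arXiv:1111.1048, 2011.

[4] R. Cruz and A. V. Santhanam. Optimal link scheduling and power control in CDMA multihop wireless networks. In *Proceedings Globecom*, 2002.

[5] F. Cuomo, C. Martello, A. Baiocchi, and F. Capriotti. Radio resource sharing for ad hoc networking with UWB. *IEEE Journal on Selected Areas in Communications*, 20(9):1722–1732, 2002.

[6] A. Madansky. Bounds on the expectation of a convex function of a multivariate random variable. *Annals of Mathematical Statistics*, 30(3):743–746, 1959.

[7] B. Radunović and J.-Y. Le Boudec. Optimal power control, scheduling and routing in UWB networks. *IEEE Journal on Selected Areas in Communications*, 22(7):1252–1270, 2004.

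[8] B. Radunović and J.-Y. Le Boudec. Power control is not required for wireless networks in the linear regime. Technical Report IC/2004/100, EPFL, 2004. Also in *Proceedings WoWMoM*, 2005.

[9] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7(4):365–374, 1987.

[10] R. Webster. *Convexity*. Oxford University Press, 1994.
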